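# The Size of Convex Hull Formulations for Prioritization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koç and Morton (2015) model prioritization by requiring the portfolios selected in different scenarios to be nested. They strengthen the model with cuts derived from dominance among activities and among scenarios. We ask how large a formulation must be to describe the convex hull of the nested selections that satisfy these cuts, leaving resource constraints aside. Three formulations are available: a disjunction over activity lists, a disjunction over scenario lists, and a network flow over pairs of order ideals. We prove that the smallest of the three is optimal up to a polynomial, even among semidefinite formulations. This holds for every pair of dominance orders in which no chain contains more than a fraction $1-\varepsilon$ of its order, and the polynomial has degree $O(\log(2/\varepsilon))$. Without cuts, $n$ activities and $2\le m\le n$ scenarios require size $2^{\Theta(\min\{n,\,m\log m\}+\log n)}$. The lower bounds combine a new embedding theorem with a recent bound of Pelleriti and Pokutta for stable set polytopes.

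*Keywords:* priority lists; dominance; extended formulations; partial orders

## 1. Introduction

A planner who ranks activities before the budget is known commits to portfolios that are nested across scenarios. Koç and Morton (2015) enforce nestedness in two ways, by ordering the activities or by ordering the scenarios. They prove that the two linear programming relaxations have the same value, and they recommend ordering the smaller set. They also add dominance cuts, which reduce some solution times by three orders of magnitude.

This raises the question of whether a different model could be both exact and small, and of how the answer depends on the cuts. The cuts define a partial order $P$ on the $n$ activities and a partial order $Q$ on the $m$ scenarios. Let $e(\cdot)$ count linear extensions, let $a(\cdot)$ count antichains, and put

$$\mu=\min\{e(P),\ e(Q),\ a(P)a(Q)\}.$$

Suppose that each order either is a chain or has no chain containing more than a fixed fraction $1-\varepsilon$ of its elements. We show that the smallest convex hull formulation of nestedness and the cuts then has size $(nm\mu)^{\Theta(1)}$. This describes each such pair of orders, rather than a worst case over pairs. Table 1 gives examples.

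**Table 1. Logarithm of the Smallest Formulation Size**

| Activity cuts | Scenario cuts | Order of growth |
|---|---|---|
| Any | One chain | $\log nm$ |
| None | Two equal chains | $\min\{n,m\}+\log nm$ |
| Two equal chains | Two equal chains | $\log nm$ |
| None | None, with $m\le n$ | $\min\{n,m\log m\}+\log n$ |

*Note.* Here $n,m\ge2$, and "two equal chains" means two halves with no relations between them.

Without cuts, our polytope is the biorder polytope, whose facets Christophe et al. (2004) study. The closest results on formulation size concern all orders of a given kind on one set. Maksimenko (2017) embeds correlation polytopes in linear ordering polytopes. Davis-Stober et al. (2018) deduce that flow formulations of size $2^{\Theta(n)}$ are optimal for linear, weak, and interval orders. For prioritization, the analogous flow formulation can be far from optimal, and enumerating all $m!$ scenario lists can be essentially the best choice. Kim and Gonçalves (2013) prove a conditional factorial lower bound on running time for permutation constraint satisfaction. We borrow their device of storing a value as a position within an ordered frame. We know of no earlier size bounds for prioritization with cuts.

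Our source of hard polytopes is the exponential lower bound of Pelleriti and Pokutta (2026) for stable sets in bounded-degree graphs, which improves that of Göös et al. (2018). Our task is to embed such a graph when both orders are prescribed. This requires large mutually incomparable subsets of a partial order. Fox (2006) and Fox and Pham (2024) find such subsets when size means cardinality, whereas we must measure size by counting antichains.

In §2, we define the polytopes and give the three formulations. In §3 and §4, we extract the structure we need from the scenario and activity orders. In §5, we prove the embedding theorem. In §6, we derive the size bounds, including bounds for models that retain a priority list. We also extend the result on linear orders of Davis-Stober et al. to the linear extensions of every partial order. In §7, we compare activity and scenario prioritization, and §8 concludes.

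## 2. Prioritization Polytopes

We use the following notation. Logarithms have base two.

*Indices and sets:*

- $i\in I$: activities, with $|I|=n\ge1$
- $\omega\in\Omega$: scenarios, with $|\Omega|=m\ge1$

*Data:*

- $P$: a partial order on $I$, in which dominating activities come first
- $Q$: a partial order on $\Omega$, in which dominating scenarios come last

*Decision variables:*

- $x_i^\omega\in\{0,1\}$: whether activity $i$ is selected in scenario $\omega$

*Constraints:*

$$\text{the portfolios }\{i:x_i^\omega=1\},\ \omega\in\Omega,\text{ are nested},\tag{1a}$$

$$x_i^\omega\ge x_{i'}^\omega,\qquad i<_Pi',\ \omega\in\Omega,\tag{1b}$$

$$x_i^\omega\le x_i^{\omega'},\qquad \omega<_Q\omega',\ i\in I.\tag{1c}$$

Constraints (1b) and (1c) are cuts (23) and (22) of Koç and Morton. Any collection of these cuts yields partial orders once we take transitive closures and merge rows or columns that are forced to be equal.

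Let $\Pi=\Pi(P,Q)$ be the convex hull of the solutions of (1). The extension complexity $\operatorname{xc}$ of a polytope is the least number of inequalities in a linear system that projects onto it. Its semidefinite analogue $\operatorname{xc}_{\rm psd}\le\operatorname{xc}$ is the least order of a semidefinite lift. Neither increases when we take a face or an affine image.

An *ideal* is a downward-closed set. Ideals correspond to antichains through their maximal elements, so $a(P)$ also counts ideals. Subsets carry the induced order. We write $X\perp Y$ if $X$ and $Y$ are disjoint and no element of $X$ is comparable with an element of $Y$. We often use the standard fact that a linear extension of a subset can be completed to a linear extension of the whole order.

A *merged list* is a total order $\prec$ on $I\cup\Omega$ that extends both $P$ and $Q$.

**Lemma 1.** *A binary $x$ satisfies (1) if and only if some merged list has $x_i^\omega=1$ exactly when $i\prec\omega$.*

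**Proof.** A merged list clearly gives a solution. Conversely, sort the activities by decreasing $\sum_\omega x_i^\omega$, breaking ties by a linear extension of $P$. This list extends $P$ by (1b), and every portfolio is a prefix of it by (1a). Insert each scenario directly after its portfolio, breaking ties by a linear extension of $Q$. The result extends $Q$ by (1c). □

Thus $\Pi(P,Q)$ and $\Pi(Q,P)$ are affinely equivalent. Also, $\Pi$ has dimension $nm$, because any $i$ and $\omega$ can be made adjacent in a merged list and then swapped.

To retain the first-stage decision, let $s_{ii'}$ indicate $i\prec i'$. Let $\Pi_{\rm act}$ be the convex hull of the vectors $(s,x)$ given by merged lists. It corresponds to the total-order model (9) of Koç and Morton, with the cuts and without the resource and linking constraints. Define $\Pi_{\rm sc}$ in the same way using variables $s_{\omega\omega'}$. Put

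$$\mu_{\rm act}=\min\{e(P),a(P)a(Q)\},\qquad \mu_{\rm sc}=\min\{e(Q),a(P)a(Q)\}.$$

The upper bounds use standard constructions.

**Proposition 1.** *For all $P$ and $Q$, $\operatorname{xc}(\Pi)\le2(nm)^2\mu$. The same bound holds for $\Pi_{\rm act}$ with $\mu_{\rm act}$ and for $\Pi_{\rm sc}$ with $\mu_{\rm sc}$.*

**Proof.** For a fixed linear extension $i_1,\dots,i_n$ of $P$, the compatible selections are described by (1c) and

$$1\ge x_{i_1}^\omega\ge\dots\ge x_{i_n}^\omega\ge0,\qquad\omega\in\Omega.$$

This system is totally unimodular and has at most $2nm^2$ inequalities. The disjunctive formulation of Balas (1998) therefore describes $\Pi_{\rm act}$ with at most $2nm^2e(P)$ inequalities. Nonnegativity of its multipliers is implied. Symmetrically, $2n^2m\,e(Q)$ inequalities suffice for $\Pi_{\rm sc}$.

Next, form a network whose nodes are unions of an ideal of $P$ and an ideal of $Q$, and whose arcs add one element. This restricts the network of Davis-Stober et al. (2018) to ideals. It has at most $(n+m)a(P)a(Q)$ arcs, and its paths from $\varnothing$ to $I\cup\Omega$ are the merged lists. The indicator of $u\prec v$ is the total flow on arcs that add $v$ to a set containing $u$. Hence the unit-flow polytope projects onto $\Pi_{\rm act}$ and $\Pi_{\rm sc}$, both of which project onto $\Pi$. □

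## 3. Scenario Layers

A *layering* of $Q$ is a partition into nonempty antichains $\Omega_1,\Omega_2,\dots$ such that $\omega<_Q\omega'$ puts $\omega$ in an earlier layer than $\omega'$. It is a list with ties in which the ties may be broken freely. Define

$$W(Q)=\max\sum_l|\Omega_l|\log|\Omega_l|,$$

where the maximum is over layerings.

The next lemma shows that $W(Q)$ captures a constant fraction of $\log e(Q)$ unless $Q$ is nearly a chain. The proof uses the transfer map of Stanley (1986). Cardinal et al. (2010) use a related passage from intervals to layers.

**Lemma 2.** *Let $k$ be the number of elements outside a longest chain of $Q$. Then*

$$W(Q)\ge k\ge\log a(Q)-\log(m+1),\qquad e(Q)\ge2^k.$$

*If $k\ge1$, then also $\log e(Q)\le13\,W(Q)\log(2m/k)$.*

**Proof.** Layering by height gives $m-k$ layers. Since $q\log q\ge q-1$ and $q!\ge2^{q-1}$, we obtain $W(Q)\ge k$ and $e(Q)\ge2^k$. An antichain meets the longest chain at most once, so $a(Q)\le(m+1)2^k$.

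Now let $\pi:\Omega\to\{1,\dots,m\}$ be a linear extension. For each $\omega$ outside the longest chain, put

$$\ell_\omega=\pi(\omega)-\max\{\pi(\psi):\psi<_Q\omega\},\qquad t_\omega=\lfloor\log\ell_\omega\rfloor,$$

where an empty maximum is zero. These $k$ numbers $\ell_\omega$ determine $\pi$ from left to right. Once the predecessors of an off-chain element are placed, its position is known. A position claimed by no such element holds the next element of the chain.

Let $T$ be the maximum of $\sum t_\omega$ over $\pi$. Then

$$e(Q)\le\sum_{\ell\in\mathbb Z_{>0}^k}4^{T-\sum_\omega\lfloor\log\ell_\omega\rfloor}=4^T2^k.\tag{2}$$

Take $\pi$ attaining $T$. On the chain, set $f=\pi$. Elsewhere, let $f(\omega)$ be a multiple of $2^{t_\omega}$ in $(\pi(\omega)-\ell_\omega,\pi(\omega)]$. If $\psi<_Q\omega$, then $f(\psi)\le\pi(\psi)<f(\omega)$. Thus the level sets of $f$ form a layering.

Let $q_y$ count the off-chain elements with $f(\omega)=y$, and let $2^{\nu(y)}$ be the largest power of two dividing $y$. We have $T\le\sum_yq_y\nu(y)$ and $\sum_{y=1}^m2^{\nu(y)/2}\le4m$. Concavity of the logarithm gives

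$$\frac T2-W(Q)\le\sum_{y:q_y>0}q_y\log\frac{2^{\nu(y)/2}}{q_y}\le k\log\frac{4m}k.$$

By (2), $\log e(Q)\le4W(Q)+4k\log(2m/k)+5k$. The result follows from $k\le W(Q)$. □

## 4. Activity Blocks

We give two lemmas on orders with many antichains. The first finds two parts that can be used independently. Both proofs use Dilworth's theorem: an order whose largest antichain has size $w$, its *width*, can be partitioned into $w$ chains.

**Lemma 3.** *Every partial order $P$ on $n$ elements has subsets $X\perp Y$ with*

$$\min\{a(X),a(Y)\}\ge\frac12\left(\frac{a(P)}{n+1}\right)^{1/96}.$$

**Proof.** We first claim that, in an order partitioned into $w\ge1$ chains $C_j$, at most $M^42^{22w}$ ideals $D$ satisfy $a(D)\le M$.

Suppose there are $T$ such ideals. Represent each by its coordinates $D_j=|D\cap C_j|$, and let $\mathbf D$ be uniform among them. Define

$$g_j(D)=\left\lfloor-\log\Pr(\mathbf D_j=D_j\mid \mathbf D_l=D_l\text{ for all }l<j)\right\rfloor.$$

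Then $\log T-w\le\sum_jg_j(D)\le\log T$. The number of possible vectors $g(D)$ is at most

$$\sum_{g\in\mathbb Z_{\ge0}^w}2^{(\log T-\sum_jg_j)/4}\le T^{1/4}8^w.$$

Hence some family $\mathcal F$ of at least $T^{3/4}8^{-w}$ ideals shares one vector $g$.

Write $g(J)=\sum_{j\in J}g_j$. At most $T2^{-g(J)}$ members of $\mathcal F$ have prescribed coordinates on $J$. To see this, reveal the coordinates of $\mathbf D$ in order. At each $j\in J$, the conditional probability of remaining consistent with some such member is at most $2^{-g_j}$.

For $D,D'\in\mathcal F$, the sets $\{j:D'_j\le D_j\}$ and $\{j:D_j\le D'_j\}$ cover all coordinates. One of them therefore has weight at least $(\log T-w)/2$. By averaging, there are $D\in\mathcal F$ and a set $J$ of at least this weight such that at least $2^{-w-1}|\mathcal F|$ members $D'$ satisfy $D'_j\le D_j$ on $J$. Distinct restrictions of these $D'$ to $J$ give distinct ideals $D\cap D'$ of $D$. Thus

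$$M\ge\frac{2^{-w-1}|\mathcal F|}{T2^{-g(J)}}\ge T^{1/4}2^{-11w/2},$$

which proves the claim.

Let $\lambda$ be the maximum of $\min\{a(X),a(Y)\}$ over $X\perp Y$, and let $w$ be the width of $P$. Halving a largest antichain shows that $2^w\le(2\lambda)^2$.

Let $E_0,\dots,E_n$ be the prefixes of a linear extension. For an ideal $D$, take the least $r$ with $a(D\setminus E_r)\le2\lambda$. We show that $a(E_r\setminus D)\le\lambda$. This is trivial for $r=0$. For $r>0$, deleting one element at most halves the number of antichains, so $a(D\setminus E_r)>\lambda$. Since $D$ and $E_r$ are ideals, $(D\setminus E_r)\perp(E_r\setminus D)$, and the definition of $\lambda$ gives the bound.

The ideal $D$ is determined by $r$, the ideal $D\setminus E_r$ of $P\setminus E_r$, and the ideal $E_r\setminus D$ of the reversed order on $E_r$. Applying the claim twice gives

$$a(P)\le(n+1)(2\lambda)^82^{44w}\le(n+1)(2\lambda)^{96}.\qquad\square$$

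A *block of level $t$* in a chain consists of the elements in positions $r2^t+1,\dots,(r+1)2^t$, for some integer $r\ge0$. The second lemma shows that a narrow order can encode many bits through a choice of mutually incomparable blocks. Each block is much longer than the string it encodes.

**Lemma 4.** *Let $X$ be a nonempty order of width $w\le10^{-5}K$, where $K=\log a(X)$. There are disjoint chains $C_j$ and integers $t_j\ge24$ and $1\le\ell_j\le t_j^2$, with $\sum_j\ell_j\ge K/5$, that have the following property. The level-$t_j$ blocks of each $C_j$ can be labeled by strings in $\{0,1\}^{\ell_j}$ so that every choice of one string per chain is realized by blocks $\beta_j\subseteq C_j$ with $\beta_j\perp\beta_{j'}$ for $j\ne j'$.*

**Proof.** Partition $X$ into chains $C_1,\dots,C_w$. A *packing* of type $(S,(t_j)_{j\in S})$ consists of one level-$t_j$ block of $C_j$ for each $j\in S$, with $\beta_j\perp\beta_{j'}$ for $j\ne j'$. Write $h(J)=\sum_{j\in J}t_j^2$.

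We maintain a nonempty family $\mathcal F$ of packings of one type, with $S$ divided into frozen indices $Z$ and active indices $A$. At the start of round $t$, every active index has level $t$, and two conditions hold:

(a) For each $J\subseteq S$, at most $2^{K-h(J)}$ members have any prescribed blocks on $J$.

(b) The members have at most $2^{\sum_{j\in Z}(t_j+1)^2}$ distinct restrictions to $Z$.

For round zero, take $Z=\varnothing$ and at least $2^{K-w}$ antichains that meet exactly the same set $A$ of chains. Each round consists of freezing and enlarging.

*Freezing.* This step adapts the density-restoring argument of Göös et al. (2020). Let $f_\beta(J)$ count the members, at the start of the round, that agree with $\beta$ on $J$. For each $\beta\in\mathcal F$, choose an inclusion-maximal $U\subseteq A$ with

$$f_\beta(Z\cup U)\ge2^{-(t+1)^2|U|}f_\beta(Z).$$

Keep the members with the most common $U$, and move $U$ from $A$ to $Z$. Each old frozen restriction has at most $2^{(t+1)^2|U|}$ surviving extensions to $U$, so (b) persists.

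With the new $Z$ and $A$, maximality gives

$$f_\beta(Z\cup J_2)\le2^{-(t+1)^2|J_2|}f_\beta(Z)$$

for every survivor $\beta$ and every $J_2\subseteq A$. Prescribe blocks on $J_1\subseteq Z$ and on $J_2$, and sum this inequality over the restrictions to $Z$ of the matching survivors. By (a), at most $2^{K-h(J_1)-(t+1)^2|J_2|}$ survivors match. This is the bound that (a) requires in the next round.

*Enlarging.* Process each remaining active index $j$ in turn. In any member, the elements of $C_j$ that are incomparable with all the other blocks form an interval containing $\beta_j$. If $\beta_j$ is neither the first nor the last level-$t$ block inside this interval, then the level-$(t+1)$ block containing it also lies inside.

Divide the members into four classes: $\beta_j$ is first, it is last but not first, or it is neither and is the lower or the upper half of that larger block. Keep the largest class. In the first two cases, delete index $j$. The deleted block can be recovered from the other blocks. In the other two cases, replace $\beta_j$ by the larger block, which determines it within the class. Each operation is injective and preserves the counting bounds, so (a) and (b) hold for round $t+1$.

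*Counting the losses.* Let $A_t$ be the active set at the start of round $t$. That round shrinks $\mathcal F$ by a factor of at most $8^{|A_t|}$. Condition (a) gives $t^2|A_t|\le K$, so eventually no index is active. With $\eta=\sqrt{wK}$, we have $w\le\eta\le K/300$ and

$$\sum_{t\ge1}|A_t|\le\int_0^\infty\min\{w,K/t^2\}\,dt=2\eta.$$

At termination, therefore, $\log|\mathcal F|\ge K-10\eta$ and $\sum_{j\in S}t_j\le2\eta$. Condition (b) now implies

$$H:=h(S)\ge K-15\eta\ge0.95K.$$

*Labeling.* Give each level-$t_j$ block of $C_j$ an independent uniform string of $t_j^2$ bits. Two packings that agree exactly on $J$ receive the same concatenated string with probability $2^{h(J)-H}$. By (a), the expected number of ordered pairs with equal strings is at most $|\mathcal F|2^{w+K-H}$. By Cauchy–Schwarz, some labeling produces at least

$$|\mathcal F|2^{H-K-w}\ge2^{H-11\eta}\ge2^{0.9H}>\sum_{r\le H/4}\binom Hr$$

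distinct strings. The Sauer–Shelah lemma (Sauer 1972) then gives more than $H/4$ positions on which every pattern occurs.

Retain only those positions. Discard chains that have no retained position or have $t_j<24$. At least $H/4-576w\ge K/5$ positions remain. □

## 5. Stable Set Faces

Let $\operatorname{STAB}(G)$ be the convex hull of the incidence vectors of the stable sets of a graph $G$. We store a vertex set in the positions of scenarios and use activities to check the edges.

**Theorem 1.** *For each $\Delta\ge1$ there is a constant $C$ with the following property. Let $P$ and $Q$ be any partial orders, and let $G$ have $N\ge1$ vertices and maximum degree at most $\Delta$. If*

$$CN\le\min\left\{\log\frac{a(P)}{n+1},\ W(Q)\right\},$$

*then $\operatorname{STAB}(G)$ is an affine image of a face of $\Pi(P,Q)$.*

**Proof.** We may assume that $G$ has no isolated vertices, since attaching a new neighbor to each at most doubles $N$. Throughout, $C$ is sufficiently large in terms of $\Delta$.

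We impose equations successively. Each makes tight an inequality that holds for all merged lists satisfying the earlier equations, so together they define a face. In particular, we may require $i\prec\omega$ or $\omega\prec i$. For an activity $p$, put

$$d_p(\omega,\psi)=x_p^\psi-x_p^\omega.$$

This is $1$ if $\omega\prec p\prec\psi$, is $-1$ if $\psi\prec p\prec\omega$, and is $0$ otherwise. Once $\omega\prec\psi$ has been forced, we may thus bar $p$ from lying between them. Likewise, once $p\prec p'$ has been forced, we may bar a scenario from lying between $p$ and $p'$.

It suffices to give an affine map that sends every merged list on the face to a stable set and reaches every stable set. When constructing a list, we need only order the elements that we use.

**Step 1: Choosing scenarios.** We choose scenarios $r_0,\dots,r_B$, called *marks*, in the order of their layers. *Slot* $\sigma$ is the space between $r_{\sigma-1}$ and $r_\sigma$. We also choose scenarios called *movers*. Each mover holds at most $b$ vertices of $G$ and has a *range* of $2^b$ consecutive slots, for some $b$. We identify its range with $\{0,1\}^b$, so its slot specifies a bit $z_v$ for each vertex $v$ that it holds.

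Fix $b_0$ such that $8\Delta b^3<2^b$ for all $b\ge b_0$. Take a layering attaining $W(Q)$, and call a layer large if it has at least $4^{b_0+1}$ elements.

*Case I. The layers that are not large contribute at least $W(Q)/2$.* Then at least $N+2$ layers have two or more elements. Take marks $r_0,\dots,r_{N+1}$ from $N+2$ such layers. Number the vertices $1,\dots,N$. Vertex $v$ is held by a mover $\omega_v$ from the layer of $r_v$, whose range is the two slots adjacent to $r_v$. Thus $b=1$, and we let $z_v=1$ mean $\omega_v\prec r_v$.

*Case II. The large layers contribute more than $W(Q)/2$.* A layer of size $q$ can supply $4^b+1$ marks, $4^b$ movers, and one further *twin* scenario per mover, for any $b\ge b_0$ with $4^{b+1}\le q$. Its capacity is then $b4^b$ vertices. For the largest admissible $b$, this is at least $(q\log q)/96$.

Choose layers and values of $b$ whose total capacity is as small as possible subject to being at least $N$. Lowering one $b$ by one divides its capacity by at most eight, and a layer with $b=b_0$ has bounded capacity. Hence the total capacity, and so $B$, is $O_\Delta(N)$.

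Distribute the vertices among the movers and discard unused movers. Divide the $4^b$ slots within each chosen layer into $2^b$ runs of length $2^b$. Each mover's range is one of the runs in its layer, to be chosen in Step 3 or Step 4.

**Step 2: Ordering the marks.** Take $X\perp Y$ from Lemma 3. Both $K=\log a(X)$ and $|Y|\ge\log a(Y)$ are at least $CN/96-1$. Choose $y_1,\dots,y_B\in Y$ in an order consistent with $P$, and require

$$r_{\sigma-1}\prec y_\sigma\prec r_\sigma,\qquad\sigma=1,\dots,B.$$

If the range of a mover $\omega$ runs from slot $\sigma$ to slot $\tau$, also require $y_\sigma\prec\omega\prec y_\tau$. The marks are now ordered, and each mover lies in its range. Thus every remaining merged list defines a vector $z\in\{0,1\}^N$.

For constructing lists, we fix a template with one *seat* for each mover in each slot of its range. Slot $\sigma$ contains first the seats of movers whose ranges end there, then $y_\sigma$, and then the other seats. Seating each mover anywhere in its range, with its twin directly after it if used, meets the requirements so far. It also lists the layers in sequence, so it respects $Q$.

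**Step 3: Checking edges when $X$ has width greater than $10^{-5}K$.** We draw $O_\Delta(N)$ distinct activities from an antichain of $X$. They can be inserted anywhere in the template without violating $P$.

In Case I, give each edge $uv$ an activity $p$ and impose

$$d_p(r_u,\omega_u)+d_p(r_v,\omega_v)=1.$$

Step 2 separates the two pairs, so at most one term is nonzero and the left side is at most one. Equality implies $z_u=0$ or $z_v=0$. Conversely, either condition lets us place $p$ so that equality holds.

Give each vertex $v$ an activity $f_v$, and require $f_v\prec r_v$. Then $\bar z_v=1-x_{f_v}^{\omega_v}$ satisfies $\bar z_v\le z_v$, and equality can always be attained. Hence $x\mapsto\bar z$ is the required map.

In Case II, choose ranges so that distinct movers holding adjacent vertices have disjoint ranges. A greedy choice works because $\Delta b<2^b$. For a mover $\omega$ with twin $\omega'$, take three activities and require

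$$g\prec\omega\prec f\prec\omega'\prec g'.$$

Bar all marks from lying between $g$ and $g'$. These five elements now share a slot. The indicator that this slot is $\sigma$ equals $d_f(r_{\sigma-1},r_\sigma)$, so $z$ is linear in $x$.

If one mover holds both ends of an edge $uv$, bar its activity $f$ from the slots with $z_u=z_v=1$. Otherwise, let $\omega$ hold $u$ and let $\psi$ hold $v$. Take an activity $p$. Bar it from the slots of $\omega$'s range with $z_u=1$ and from those of $\psi$'s range with $z_v=1$. Then impose

$$d_p(\omega,\omega')+d_p(\psi,\psi')=1.$$

The left side is at most one because the ranges are disjoint. A suitable place for $p$ exists exactly when $z_u=0$ or $z_v=0$. Hence $x\mapsto z$ is the required map.

**Step 4: Checking edges when $X$ has width at most $10^{-5}K$.** Apply Lemma 4. Since $\Delta N/2\le K/5$, we can assign each edge its own label bit in some chain $C_j$. We interpret that bit as picking one end of the edge. Discard chains that receive no edge.

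Chain $j$ *watches* the movers that hold ends of its edges, of which there are at most $2t_j^2$. A watched mover is *long for $j$* if its parameter satisfies $b>t_j/2$. No mover is long in Case I.

In Case II, say that two movers in the same layer conflict if they are both long for some chain. A mover is watched by at most $\Delta b$ chains, and a chain for which it is long watches at most $8b^2$ movers. It therefore has fewer than $2^b$ conflicts. Greedily give conflicting movers different runs. Movers in one layer have the same $b$, so a mover that is long for $j$ now has a range disjoint from those of all other movers watched by $j$.

Consider a block $\beta$ of $C_j$ and a watched mover $\omega$. Let $R(\beta,\omega)$ be the set of slots in its range that give $z_v=0$ for every vertex $v$ held by $\omega$ and picked by the label of $\beta$. This set is nonempty. If $\omega$ is long for $j$, create one *probe* $(\omega,R(\beta,\omega))$. Otherwise, create a probe $(\omega,\{\sigma\})$ for each $\sigma\in R(\beta,\omega)$.

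Associate a probe $(\omega,R)$ with the seats of $\omega$ in the slots $R$. By our choice of ranges, the seat sets of different probes of $\beta$ do not interleave, so the template orders these probes. Reserve the first activity of $\beta$ as a *separator*. Give each probe, in order, the next two activities $p<_Pp'$. There is enough room because

$$1+4t_j^22^{t_j/2}\le2^{t_j}\qquad\text{for }t_j\ge24.$$

Do this for every block, and impose three conditions:

1. No separator lies between $r_0$ and $r_B$.
2. For each probe $(\omega,R)$, no mark lies between $p$ and $p'$, and $p$ lies in no slot outside $R$. The pair may lie before $r_0$ or after $r_B$.
3. For each chain $j$ and watched mover $\omega$, we have $\sum(x_p^\omega-x_{p'}^\omega)=1$, where the sum is over all probes for $\omega$ in $C_j$.

The last sum counts the probes that enclose $\omega$. It is at most one because the pairs occur successively along a chain. Thus the conditions define a face.

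Take a merged list on this face. Each mover watched by $j$ is enclosed by one of its probes in $C_j$, and the probe lies in the same slot. By condition 1, only one block $\beta_j$ of $C_j$ has probes between $r_0$ and $r_B$. Every watched mover $\omega$ therefore lies in $R(\beta_j,\omega)$. So each edge has an end with $z_v=0$, and $z$ is stable.

Moreover, $z$ is linear in $x$. Fix a mover $\omega$ and a chain $j$ that watches it. If $\omega$ is long for $j$, the indicator that it lies in slot $\sigma$ is $\sum d_p(r_{\sigma-1},r_\sigma)$, summed over its probes in $C_j$. Otherwise, the indicator is $\sum(x_p^\omega-x_{p'}^\omega)$, summed over the probes $(\omega,\{\sigma\})$ in $C_j$.

Conversely, let $z$ be stable, and seat the movers to encode it. For each edge, pick an end with $z_v=0$. Lemma 4 supplies mutually incomparable blocks $\beta_j$ that make these picks. Place each probe of $\beta_j$ around one of its seats, using the occupied seat when the mover is long. Put the earlier elements of $C_j$ before $r_0$ and the later elements after $r_B$. Sort each of these two outer groups by a linear extension of $P$. Conditions 1–3 then hold.

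It remains to check that this order respects $P$. It does so within each chain, within each outer group, and on $Y$, and we have $X\perp Y$. Any violation would thus involve $u\in C_j$ and $u'\in C_{j'}$, with $j\ne j'$ and $u<_Pu'$, where $u$ is not in the front group and $u'$ is not in the back group. Then

$$\min\beta_j\le_Pu<_Pu'\le_P\max\beta_{j'},$$

contradicting $\beta_j\perp\beta_{j'}$. □

## 6. Formulation Size

We use two results from the literature.

- There are $\Delta$ and $c_0>0$ such that, for every sufficiently large $N$, some $N$-vertex graph $G$ of maximum degree at most $\Delta$ has $\operatorname{xc}_{\rm psd}(\operatorname{STAB}(G))\ge2^{c_0N}$ (Pelleriti and Pokutta 2026, Main Theorem 4).
- A polytope of dimension $d\ge1$ has $\operatorname{xc}_{\rm psd}\ge d+1$ (Gouveia et al. 2013).

We first give bounds that need no assumption on the orders. Let $L(P)$ be the *linear extension polytope*, the convex hull of the vectors $(s_{ii'})$ of the linear extensions of $P$.

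**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $P$ and $Q$,*

$$\log\operatorname{xc}_{\rm psd}(\Pi)\ge c\min\{\log a(P),W(Q)\},\tag{3}$$

$$a(P)^c-n-1\le\operatorname{xc}_{\rm psd}(L(P))\le\operatorname{xc}(L(P))\le n\,a(P).\tag{4}$$

**Proof.** Put $\xi=\log\operatorname{xc}_{\rm psd}(\Pi)$. The dimension bound gives $\xi\ge\log(nm+1)\ge1$. Let $N\ge0$ be the largest integer satisfying the inequality in Theorem 1, for the value of $\Delta$ above. Either $N$ is bounded by an absolute constant, or Theorem 1 gives $\xi\ge c_0N$. In both cases,

$$\min\{\log a(P),W(Q)\}\le C(N+1)+\log(n+1)=O(\xi).$$

This proves (3).

The flow network on the ideals of $P$ gives the upper bound in (4). For the lower bound, take $X\perp Y$ from Lemma 3. If either set is empty, then $a(P)\le2^{96}(n+1)$ and the bound is trivial for small $c$. Otherwise, $L(P)$ projects onto $\Pi(X,Y)$ by Lemma 1. Lemmas 2 and 3 give

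$$\min\{\log a(X),W(Y)\}\ge\tfrac1{96}\log a(P)-O(\log(n+1)).$$

Applying (3) and decreasing $c$ proves (4). □

Call an order *$\varepsilon$-loose* if no chain contains more than a fraction $1-\varepsilon$ of its elements. We can now state the main result.

**Theorem 3.** *There is an absolute constant $c>0$ such that, if $0<\varepsilon<1$ and each of $P$ and $Q$ is a chain or is $\varepsilon$-loose, then*

$$(nm\mu)^{c/\log(2/\varepsilon)}\le\operatorname{xc}_{\rm psd}(\Pi)\le\operatorname{xc}(\Pi)\le2(nm)^2\mu.$$

*The same bounds hold for $\Pi_{\rm act}$ with $\mu_{\rm act}$ and for $\Pi_{\rm sc}$ with $\mu_{\rm sc}$.*

**Proof.** Proposition 1 gives the upper bounds. With $\xi$ as above, inequality (3) and Lemma 2 give

$$\log\min\{a(P),e(Q)\}=O(\xi\log(2/\varepsilon)).\tag{5}$$

This also holds when $Q$ is a chain, since then $e(Q)=1$. By symmetry, (5) holds with $P$ and $Q$ exchanged.

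For $\Pi$, we may assume $a(P)\ge a(Q)$. Then $\mu\le\min\{a(P),e(Q)\}^2$, and the result follows from (5) and $\xi\ge\log nm$.

For $\Pi_{\rm act}$, we use

$$\mu_{\rm act}\le a(P)\min\{a(Q),e(P)\}.$$

This polytope projects onto both $L(P)$ and $\Pi$. Thus (4) controls the first factor, and the symmetric form of (5) controls the second. The argument for $\Pi_{\rm sc}$ is symmetric. □

## 7. An Application: Choosing What to Prioritize

An antichain with at least two elements is $\tfrac12$-loose, as is a pair of equal chains. Theorem 3 therefore gives the last three rows of Table 1. The first row follows from Proposition 1 and the dimension bound. In the absence of cuts, we have $e(P)=n!$, $e(Q)=m!$, and $a(P)a(Q)=2^{n+m}$, which gives the following comparison.

**Corollary 1.** *Without cuts, and for $2\le m\le n$, both $\Pi$ and $\Pi_{\rm sc}$ have linear and semidefinite extension complexity*

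$$2^{\Theta(\min\{n,\,m\log m\}+\log n)}.$$

*For $\Pi_{\rm act}$, both complexities are $2^{\Theta(n)}$.*

Thus, once $n\ge m\log m$, enumerating all scenario lists is optimal up to a polynomial. No formulation of size $2^{O(m)}n^{O(1)}$ exists in general. Moreover, the activity and scenario hulls can differ exponentially in size, although the basic relaxations have the same value.

The next corollary supports the rule of ordering the smaller set, even in the presence of cuts.

**Corollary 2.** *Fix $\varepsilon>0$. If $m\le n$ and both orders are $\varepsilon$-loose, then $\operatorname{xc}(\Pi_{\rm sc})$ is bounded by a polynomial in $\operatorname{xc}_{\rm psd}(\Pi)$, and hence by a polynomial in $\operatorname{xc}(\Pi_{\rm act})$.*

**Proof.** Either $\mu=\mu_{\rm sc}$, or $\mu=e(P)\ge2^{\varepsilon n}$ by Lemma 2. Since $\mu_{\rm sc}\le2^{n+m}\le2^{2n}$, both cases give $\mu_{\rm sc}\le\mu^{2/\varepsilon}$. Apply Theorem 3. □

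The looseness assumption cannot be dropped from Corollary 2. Suppose $P$ is a chain, $Q$ is an antichain, and $n=2m$. Then $\Pi_{\rm act}$ has a formulation of polynomial size, whereas Theorem 3 shows that $\Pi_{\rm sc}$ requires size $2^{\Omega(m)}$.

## 8. Conclusions

For dominance orders that are chains or are $\varepsilon$-loose with $\varepsilon$ fixed, three counts determine the size of a convex hull formulation for prioritization up to a polynomial. The best choice is to enumerate activity lists, enumerate scenario lists, or use a flow over pairs of ideals. Neither other auxiliary variables nor semidefinite constraints give a superpolynomial saving.

Our bounds concern nestedness and the dominance cuts. Adding the resource constraints of a particular application changes the hull and may make it simpler or harder. For orders that are very close to chains, the factor $\log(2/\varepsilon)$ in Theorem 3 leaves a gap, and we have not determined whether that factor is necessary.
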